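\documentclass[letterpaper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\rT{\mathrm{T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\Re{\mathrm{Re}}
\def\Im{\mathrm{Im}}
\def\diag{\mathrm{diag}}
\def\diam{\mathrm{diam}}
\def\dist{\mathrm{dist}}
\def\sat{\mathrm{sat}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cW{{\mathcal W}}
\def\eps{\epsilon}

\title{\LARGE \bf An exact frequency-domain convergence criterion for feedback systems with a strongly convex backlash of dimension at least four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with a linear plant in feedback with a backlash specified by a fixed strongly convex body in $\mR^p$. The plant is assumed to be minimal, and the backlash-free loop to be stable and right invertible from the external input. For $p\ge4$, we prove that all periodic inputs of sufficiently large amplitude produce a globally exponentially stable periodic regime if and only if the backlash-free loop is negative imaginary. If it is not, there are trigonometric polynomial inputs of arbitrarily large amplitude which give arbitrarily many periodic regimes and positive topological entropy. The same holds for $p=3$ if the body is smooth or the transfer function is symmetric, and for $p=2$ if both are. Counterexamples show that none of these low-dimensional restrictions can be dropped.
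\end{abstract}

\section{\bf Introduction}
\label{sec:intro}

A stable linear feedback loop responds to a periodic input by settling into a single periodic regime. A backlash in the loop keeps the trajectories bounded, but may destroy this property. It is therefore natural to ask which linear plants retain it for all periodic inputs that keep the backlash moving.

A multidimensional backlash is modelled by the vector play operator \cite{KP,Kr}, which is the Moreau sweeping process \cite{Mo} for a translated convex set. Frequency-domain stability criteria for loops with a backlash or other hysteresis go back to Yakubovich \cite{Ya,BY}. Later developments include \cite{PHH,OJ}, and related convergence results for small hysteresis perturbations and for monotone inclusions are in \cite{BP,LW}. Vladimirov and Petersen \cite{VP} studied loops whose backlash set is strongly convex, such as a ball. They used the contraction caused by the curvature of the set to bound the Lyapunov exponents of forced regimes. These works provide sufficient conditions.

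Necessity results are known in a different setting. The converse passivity and negative imaginary theorems \cite{KS,KZL} require stability against a whole class of feedback operators, so that the destabilising operator can be adapted to the plant. For periodically forced systems with static nonlinearities, it is shown in \cite{HDC} that a class of multipliers can certify convergence for all periods only when the circle criterion applies, which is a limitation of the certificate. Neither type of result decides the question for a given backlash, where only the input can be chosen.

The present paper answers this question for the systems of \cite{VP}, assuming that the plant is minimal and that the backlash-free loop is stable and right invertible. For every strongly convex backlash of dimension $p\ge4$, convergence for all large periodic inputs is equivalent to the negative imaginary property \cite{LP} of the backlash-free loop. The criterion depends neither on the size nor on the shape of the backlash set. When it fails, a suitable periodic input makes the system chaotic, however weak the feedback may be. These results extend to $p=3$ under smoothness of the set or symmetry of the transfer function, and to $p=2$ under both. In each of the remaining cases, we give a counterexample. In particular, for a ball, the criterion is exact for all such plants if and only if $p\ge3$.

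Sufficiency follows from a passivity argument with the Lyapunov function of \cite{VP}, so the main contribution is necessity. A curved boundary can turn the chord between two nearby trajectories with almost no loss of length. This effect underlies the known failure of Lipschitz continuity of the vector play in the uniform norm \cite{KP,Kr}. We use it to excite a parametric resonance near any frequency where the negative imaginary inequality fails, and then show that the resulting expansion can always be combined with folding.

The material is arranged as follows. Section~\ref{sec:sys} describes the systems and states the criterion, whose sufficiency is proved in Section~\ref{sec:suff}. Section~\ref{sec:steer} lists the operations which the input can perform on a small bundle of trajectories. Sections~\ref{sec:res} and~\ref{sec:fold} use them for expansion and folding, and Section~\ref{sec:chaos} completes the proof of necessity. Section~\ref{sec:low} gives the counterexamples, and Section~\ref{sec:conc} makes concluding remarks. Appendices~A--C contain lemmas on normals, matrix semigroups and scalar maps.

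\section{\bf Feedback systems and the convergence criterion}
\label{sec:sys}

Let $\Theta\subset\mR^p$ be a convex compact with nonempty interior. Denote by $N_\Theta(u)$ its cone of inward normals at $u\in\Theta$, which consists of those $\nu$ with $\nu^\rT(u'-u)\ge0$ for all $u'\in\Theta$. Throughout, $\Theta$ is \emph{strongly convex}: for some $R>0$,
\begin{equation}
\label{sc}
 \nu^\rT(u'-u)\ge\frac{|\nu|}{2R}|u'-u|^2,\qquad u,u'\in\Theta,\ \nu\in N_\Theta(u).
\end{equation}
Equivalently, every supporting half-space can be replaced with a ball of radius $R$. A boundary point is \emph{regular} if it has only one unit inward normal, which is then called a \emph{regular normal}. The set is \emph{smooth} if all its boundary points are regular.

As in \cite{VP}, the system is
\begin{equation}
\label{sys}
 \dot x=Ax+Bw+Ez,\qquad y=Cx,\qquad q:=z-y\in\Theta,\qquad \dot z\in N_\Theta(q),
\end{equation}
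with state $x\in\mR^n$, locally integrable input $w\in\mR^m$, and backlash input and output $y,z\in\mR^p$. It is a Lipschitz perturbation of a maximal monotone inclusion and has a unique absolutely continuous solution for each initial condition in $\mR^n\times\Theta$ for $(x,q)$; see \cite{Br,Kr}. With $F:=A+EC$, the plant equation becomes $\dot x=Fx+Bw+Eq$. The transfer functions from $q$ and $w$ to $y$ are
\[
 G(s):=C(sI_n-F)^{-1}E,\qquad H(s):=C(sI_n-F)^{-1}B.
\]
The following assumptions are made throughout:
\begin{itemize}
\item[(A1)] $F$ is Hurwitz;
\item[(A2)] the triple $(A,E,C)$, or equivalently $(F,E,C)$, is controllable and observable;
\item[(A3)] $H(s)$ has rank $p$ for all but finitely many $s$.
\end{itemize}
The last one gives the input access to all the backlash coordinates and is used only for necessity. We call $G$ \emph{symmetric} if $G(s)^\rT\equiv G(s)$, and \emph{negative imaginary} \cite{LP} if
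\begin{equation}
\label{NI}
 i(G(i\omega)-G(i\omega)^*)\succcurlyeq0,\qquad \omega>0.
\end{equation}

For a $T$-periodic input $w$, let $\xi$ be the $T$-periodic solution of $\dot\xi=F\xi+Bw$, and let $\eta:=C\xi$. Following \cite{VP}, we measure the \emph{amplitude} of $w$ by $\mho(w):=\diam\,\eta([0,T])$. The vector $v:=(x-\xi,q)$ satisfies
\begin{equation}
\label{red}
 \dot v=Lv+\begin{bmatrix}0\\ \dot z-\dot\eta\end{bmatrix},\qquad \dot z\in N_\Theta(q),\qquad
 L:=\begin{bmatrix}F&E\\-CF&-CE\end{bmatrix}.
\end{equation}
This system makes sense for any absolutely continuous $\eta:[0,T]\to\mR^p$, which will be called a \emph{drive}. By monotonicity of the normal cones, its transition map $\Phi_\eta:v(0)\mapsto v(T)$ satisfies
\begin{equation}
\label{lip}
 |\Phi_{\eta_1}(v_1)-\Phi_{\eta_2}(v_2)|\le\re^{\|L\|T}\Big(|v_1-v_2|+\int_0^T|\dot\eta_1-\dot\eta_2|\rd t\Big).
\end{equation}
If $\eta$ comes from a $T$-periodic input, then $\cP:=\Phi_\eta$ is the Poincar\'e map, whose fixed points are the \emph{periodic regimes}. Its \emph{entropy} is the supremum of its topological entropies on compact sets which it maps into themselves.

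The product of $\Theta$ and a large sublevel set of a quadratic Lyapunov function for $F$ is such a set, so a periodic regime exists by the Brouwer theorem. In any periodic regime, $z(t)-\eta(t)=q(t)+\int_0^\infty C\re^{\tau F}Eq(t-\tau)\rd\tau$. Hence, $z$ is nonconstant whenever
\begin{equation}
\label{M0}
 \mho(w)>\mho_0:=\Big(1+\int_0^\infty\|C\re^{\tau F}E\|\rd\tau\Big)\diam\,\Theta;
\end{equation}
compare \cite[Theorem~2]{VP}. Some restriction of this kind is needed, since the zero input admits a continuum of equilibria.

\begin{thm}
\label{th:main}
Suppose $\Theta$ is strongly convex, (A1)--(A3) hold, and one of the following conditions is satisfied:
\begin{itemize}
\item[(a)] $p\ge4$;
\item[(b)] $p=3$, and $\Theta$ is smooth or $G$ is symmetric;
\item[(c)] $p=2$, $\Theta$ is smooth and $G$ is symmetric.
\end{itemize}
Then the following statements, in which the period of the input is arbitrary, are equivalent:
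\begin{itemize}
\item[(i)] $G$ is negative imaginary;
\item[(ii)] for every periodic input, any periodic regime with nonconstant $z$ is globally exponentially stable;
\item[(iii)] there is a $\mho_1$ such that every periodic trigonometric polynomial input with $\mho(w)>\mho_1$ has only one periodic regime;
\item[(iv)] there is a $\mho_1$ such that every periodic trigonometric polynomial input with $\mho(w)>\mho_1$ has a Poincar\'e map of zero entropy.
\end{itemize}
Moreover, if (i) fails, then for every $\mho_1$ and every positive integer $N$, some such input has at least $N$ periodic regimes and entropy at least $\ln N$. \hfill$\square$
\end{thm}

For example, the integrator servo $\dot x=w-z$, $y=x$, has $G(s)=-\frac1{s+1}I_p$, which violates (\ref{NI}). With a circular backlash in the plane, it is therefore chaotic for some periodic input. The same applies to $\dot x=-x+w-\eps z$ for every $\eps>0$, so that no small-gain condition can guarantee (ii).

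\section{\bf Convergence in the negative imaginary case}
\label{sec:suff}

For two trajectories with a common input, let $X,Y,Z,Q$ be the differences of the corresponding signals $x,y,z,q$, and put $S:=(X,Q)$. Then
\begin{equation}
\label{dev}
 \dot X=FX+EQ,\qquad Z=Q+Y,\qquad Y=CX,\qquad
 Q^\rT\dot Z\le-\frac{|\dot z_1|+|\dot z_2|}{2R}|Q|^2.
\end{equation}
The last relation is the dissipation inequality of \cite{VP} and follows from (\ref{sc}).

\begin{lem}
\label{lem:conv}
Suppose there are a constant $c$ and matrices $U,W$, with $(F,U)$ observable, such that any two trajectories with any common input satisfy
\begin{equation}
\label{bound}
 |S(t)|^2+\int_0^t\big(|UX+WQ|^2+|Q^\rT\dot Z|\big)\rd\tau\le c|S(0)|^2,\qquad t\ge0.
\end{equation}
Then the statements (ii)--(iv) of Theorem~\ref{th:main} hold. \hfill$\square$
\end{lem}
\begin{proof}
The iterates of $\cP$ have a common Lipschitz constant, which gives (iv). Also, (ii) implies (iii) by (\ref{M0}).

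To prove (ii), let the first trajectory be $T$-periodic, with $\gamma:=|\dot z_1|/(2R)$ having a positive integral over $[0,T]$. It suffices to find a $k$ such that $|S(kT)|\le\frac12|S(0)|$ for every second trajectory. Suppose that for each $k$ some deviation violates this inequality, and divide it by $|S(0)|$. Since (\ref{bound}) applies from any initial time, $\frac1{4c}\le|S|^2\le c$ on $[0,kT]$. One of these $k$ periods contributes at most $c/k$ to the integral in (\ref{bound}). Shifting it to $[0,T]$ gives functions $S_k=(X_k,Q_k)$ with
\[
 \frac1{4c}\le|S_k|^2\le c,\qquad \int_0^T\big(|UX_k+WQ_k|^2+\gamma|Q_k|^2\big)\rd t\to0.
\]
Along a subsequence, $X_k\to X$ uniformly and $Q_k\to Q$ weakly$^*$ in $L_\infty$. In the limit, $\dot X=FX+EQ$, $UX+WQ=0$, and $Q=0$ almost everywhere on $\{\gamma>0\}$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. By induction, $UF^jX=0$ almost everywhere on $\{\gamma>0\}$ for all $j\ge0$, and hence $X=0$ there. Therefore, $\int_0^T\gamma|S_k|^2\rd t\to0$, contrary to the lower bound for $|S_k|$.
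\end{proof}

\begin{thm}
\label{th:suff}
For any $p\ge1$ and any strongly convex $\Theta$, the conditions (A1), (A2) and (\ref{NI}) imply (ii)--(iv). \hfill$\square$
\end{thm}
\begin{proof}
The function $sG(s)=CE+CF(sI_n-F)^{-1}E$ is positive real, and this realisation is minimal. By the positive real lemma \cite{An}, there are $\Pi\succ0$, $U$, $W$ such that
\[
 \Pi F+F^\rT\Pi=-U^\rT U,\qquad \Pi E-F^\rT C^\rT=-U^\rT W,\qquad CE+E^\rT C^\rT=W^\rT W.
\]
The pair $(F,U)$ is observable because $\Pi$ is its Gramian. The function $V:=X^\rT\Pi X+|Q|^2$ satisfies $\dot V=-|UX+WQ|^2+2Q^\rT\dot Z$, which gives (\ref{bound}).
\end{proof}

\section{\bf Steering small bundles of trajectories}
\label{sec:steer}

In Sections~\ref{sec:steer}--\ref{sec:chaos}, one of the conditions (a)--(c) is assumed. For an interior point $q_*$ of $\Theta$, the vector $(-F^{-1}Eq_*,q_*)$ belongs to $\ker L$. We move the origin in (\ref{red}) to this vector, so that $0$ is an interior point of $\Theta$, and study the states $v=\delta S$ with small $\delta>0$.

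Consider three types of maps of $S=(X,Q)\in\mR^{n+p}$:
\begin{equation}
\label{elem}
 S\mapsto\re^{tL}S,\qquad S\mapsto(X,Q+d),\qquad S\mapsto(X,Q+(c-\nu^\rT Q)_+\nu).
\end{equation}
Here, $t\ge0$, $d\in\mR^p$, $c\in\mR$, $\nu$ is a regular normal, and $(\cdot)_+:=\max(\cdot,0)$. We call these maps \emph{flights}, \emph{shifts} and \emph{clips} (at level $c$). A \emph{word} is a finite composition of them, and its \emph{displacement} is the sum of its shift vectors.

\begin{lem}
\label{lem:real}
Let $\Psi$ be a word with displacement $d$, let $\cK\subset\mR^{n+p}$ be compact, and let $\eps>0$. For every sufficiently small $\delta>0$, there is a drive with $\eta(T)-\eta(0)=-\delta d$ such that $|\delta^{-1}\Phi_\eta(\delta S)-\Psi(S)|\le\eps$ for all $S\in\cK$. \hfill$\square$
\end{lem}
\begin{proof}
Drives can be concatenated, and the maps (\ref{elem}) are Lipschitz, so it suffices to treat each of them. A flight is realised exactly by a constant drive, since $q$ stays in the interior of $\Theta$ for small $\delta$.

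Running a drive $k$ times faster is equivalent to replacing $L$ with $L/k$. For a fixed $\delta$, the transition map then converges, as $k\to\infty$, to that for $L=0$, uniformly on compact sets. This follows from the same monotonicity estimate as (\ref{lip}). We may therefore take $L=0$, so that $X$ is constant and $\dot q=\dot z-\dot\eta$. A shift is then realised by a linear drive.

For a clip, let $u$ be a regular point with the normal $\nu$. The sets $\Theta_\delta:=(\Theta-u)/\delta$ lie in the half-space $\Theta_0:=\{Q:\nu^\rT Q\ge0\}$ and, for small $\delta$, contain any given compact subset of its interior. Fix $l>|c|+\max_{\cK}|Q|$, and let $-\eta$ move linearly by the successive increments
\[
 u+\delta l\nu,\qquad-\delta(l+c)\nu,\qquad\delta(l+c)\nu,\qquad-u-\delta l\nu.
\]
In the first stage, $q$ moves freely from $\delta Q$ to $u+\delta(Q+l\nu)$, since both points are in $\Theta$.

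In the next two stages, let the drive have speed $\delta$. Then $Q_\delta:=(q-u)/\delta$ solves the same problem in $\Theta_\delta$ with a drive of unit speed. The corresponding solution $Q_0$ in $\Theta_0$ ends at $Q+(c-\nu^\rT Q)_+\nu+l\nu$. Denote the normal terms of these two solutions by $\nu_\delta$ and $\nu_0$. Here, $\nu_0\in[0,1]\nu$, and $\nu_0=0$ unless $\nu^\rT Q_0=0$. For any $\sigma>0$ and all small $\delta$, we have $Q_0+\sigma\nu\in\Theta_\delta$ throughout, and hence,
\[
 \frac12\frac{\rd}{\rd t}|Q_\delta-Q_0-\sigma\nu|^2=(\nu_\delta-\nu_0)^\rT(Q_\delta-Q_0-\sigma\nu)\le\sigma.
\]
Thus $Q_\delta\to Q_0$ as $\delta\to0$, uniformly over $\cK$. The last stage is again a free motion between two points of $\Theta$ and completes the clip.
\end{proof}

Let $\cW$ be the set of locally uniform limits of words. It is closed under such limits and under composition. A clip at level $c$, followed by the shift by $-c\nu$, acts on the half-space $\{\nu^\rT Q\le c\}$ as the projection
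\begin{equation}
\label{Pnu}
 P_\nu:=\diag(I_n,I_p-\nu\nu^\rT).
\end{equation}
Hence, $P_\nu\in\cW$ for all $\nu$ in the closure $\cN$ of the set of regular normals. By Lemma~\ref{lem:geo} of Appendix~A, $\cN$ has positive measure on the unit sphere. Let $\cN_0\subset\cN$ be the set of its Lebesgue density points, and define
\[
 \cE:=\{e\in\mR^p:\ |e|=1,\ e^\rT\nu=0\ \text{for some}\ \nu\in\cN_0\}.
\]
If $\Theta$ is smooth, then $\cN$ and $\cE$ are the whole sphere. For $e\in\cE$, $0\le\theta\le1$ and $\kappa,t\ge0$, put
\begin{gather*}
 J_e:=\diag(I_n,e),\qquad D_{e,\theta}:=\diag(I_n,\theta ee^\rT),\\
 L_{e,\kappa}:=J_e^\rT LJ_e-\diag(0,\kappa),\qquad \Gamma_{e,\kappa}(t):=J_e\re^{tL_{e,\kappa}}J_e^\rT.
\end{gather*}
The matrix $L_{e,\kappa}$ of order $n+1$ describes a flight with $Q$ confined to the line $\mR e$ and damped at rate $\kappa$. A Schur complement gives
\begin{equation}
\label{char}
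 \det(sI_{n+1}-L_{e,\kappa})=\det(sI_n-F)\big(\kappa+s(1+g_e(s))\big),\qquad g_e:=e^\rT Ge.
\end{equation}
The kernel of $L_{e,0}$ is spanned by $(X_e,1)$, where $X_e:=-F^{-1}Ee$. We write $\sat_{[\alpha,\beta]}$ for the metric projection of $\mR$ onto $[\alpha,\beta]$.

\begin{lem}
\label{lem:ops}
For $e\in\cE$, the set $\cW$ contains $D_{e,\theta}$, $\Gamma_{e,\kappa}(t)$ and the maps
\begin{equation}
\label{sat}
 (X,Q)\mapsto(X,\sat_{[\alpha,\beta]}(e^\rT Q)e),\qquad\alpha\le\beta.
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
Let $\nu\in\cN_0$ be orthogonal to $e$, and let $u$ be any unit vector orthogonal to $\nu$. Since $\nu$ is a density point, $\cN$ contains vectors $\nu_k=\nu\cos\alpha_k+u_k\sin\alpha_k$ with $\alpha_k\to0+$ and unit vectors $u_k\to u$ orthogonal to $\nu$. The lower block of $P_\nu P_{\nu_k}P_\nu$ is $I_p-\nu\nu^\rT-(\sin\alpha_k)^2u_ku_k^\rT$. Suitable powers of these blocks converge to $I_p-\nu\nu^\rT-(1-\theta)uu^\rT$ for any given $\theta\in[0,1]$. A product of such limits over an orthonormal basis of $\nu^\perp$ containing $e$ yields $D_{e,\theta}$. Next,
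\[
 \Gamma_{e,\kappa}(t)=\lim_{k\to\infty}\big(D_{e,\exp(-\kappa t/k)}\re^{tL/k}D_{e,1}\big)^k.
\]
Finally, Lemma~\ref{lem:geo} provides a regular normal $\nu'$ with $e^\rT\nu'>0$. Its clip at level $\alpha e^\rT\nu'$, placed between two copies of $D_{e,1}$, acts on $r=e^\rT Q$ as $r\mapsto r+(e^\rT\nu')^2(\alpha-r)_+$. The iterates converge locally uniformly to $\max(r,\alpha)$. The same construction for $-e$ gives $\min(r,\beta)$.
\end{proof}

Let $\cS\subset\cW$ be the closed matrix semigroup generated by the identity and all the matrices $\Gamma_{e,\kappa}(t)$. Letting $t\to0$ with $\kappa t$ fixed, and letting $\kappa\to\infty$ with $t$ fixed, shows that $\cS$ contains
\[
 D_{e,\theta},\qquad K:=\diag(I_n,0),\qquad K_t:=\diag(\re^{tF},0).
\]

\begin{lem}
\label{lem:span}
The linear span of $\cS$ consists of all real matrices of order $n+p$. \hfill$\square$
\end{lem}
\begin{proof}
The span is an algebra containing $K$, $\diag(0,ee^\rT)$ and $\dot\Gamma_{e,0}(0)=D_{e,1}LD_{e,1}$ for $e\in\cE$. By Lemma~\ref{lem:geo}, $\cE$ contains a basis of pairwise nonorthogonal vectors. Hence, the algebra contains $\diag(0,M)$ for every $M\in\mR^{p\times p}$. It therefore contains the matrices whose only nonzero block is $F$ (upper left), $F^jEM$ (upper right) or $MCF^{j+1}$ (lower left), for $j\ge0$. By (A2), all off-diagonal blocks are obtained, and their products span the upper left blocks.
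\end{proof}

\section{\bf Parametric resonance}
\label{sec:res}

The next theorem is the only place where the failure of (\ref{NI}) enters directly. A chord $Q$ is rocked about a direction $e$ with amplitude $\eps$. Per period, it gains energy of order $\eps^2$ from the plant and loses only $o(\eps^2)$ at the boundary.

\begin{thm}
\label{th:res}
If one of (a)--(c) holds and $G$ is not negative imaginary, then $\cS$ is unbounded. \hfill$\square$
\end{thm}
\begin{proof}
We first find $\omega>0$, $c\in\mC^p$ and $e\in\cE$ such that
\begin{equation}
\label{choice}
 \Im(c^*G(i\omega)c)>0,\qquad e^\rT(I_p+G(i\omega))c=0,\qquad 1+g_e(ij\omega)\ne0\quad(j=\pm1,\pm2,\ldots).
\end{equation}
The first inequality can be satisfied with $I_p+G(i\omega)$ nonsingular. In terms of $\tilde c:=(I_p+G(i\omega))c$, its left-hand side is $-\Im(\tilde c^*(I_p+G(i\omega))^{-1}\tilde c)$. If $G$ is symmetric, this is a Hermitian form with a real matrix, so $\tilde c$ can be chosen real. We need a unit vector $e$ orthogonal to $\Re\,\tilde c$, to $\Im\,\tilde c$ (unless $G$ is symmetric), and to a fixed $\nu\in\cN_0$ (unless $\Theta$ is smooth). In each of the cases (a)--(c), these are at most $p-1$ linear constraints, so $e$ exists.

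With $e$ fixed, the third condition in (\ref{choice}) excludes countably many frequencies. Since the row $e^\rT(I_p+G(i\omega))$ is nonzero, a small change of $\omega$ and $c$ secures all three conditions.

If $1+g_e(0)<0$, then $L_{e,0}$ has a positive eigenvalue by (\ref{char}). If $1+g_e(0)=0$, then zero is a multiple eigenvalue with a one-dimensional eigenspace. In both cases, $\Gamma_{e,0}(t)$ is unbounded. We therefore assume that $1+g_e(0)>0$ and put $T:=2\pi/\omega$. By (\ref{char}) and (\ref{choice}), $1$ is a simple eigenvalue of $M_0:=\re^{TL_{e,0}}$, with the eigenvector $(X_e,1)$.

Define
\[
 u:=\Re(c\re^{i\omega t}),\qquad\chi:=\Re\big((i\omega I_n-F)^{-1}Ec\re^{i\omega t}\big),\qquad\rho:=e^\rT u,\qquad h:=u-\rho e.
\]
Then $h$ is orthogonal to $e$, and
\begin{equation}
\label{harm}
 \dot\chi=F\chi+E(h+\rho e),\qquad\dot\rho=-e^\rT C\dot\chi,\qquad
 \int_0^Tu^\rT C\dot\chi\,\rd t=-\pi\Im(c^*G(i\omega)c).
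\end{equation}
By Lemma~\ref{lem:geo}, there is a positive $\sigma=\sigma(\eps)$, tending to zero as $\eps\to0+$, such that $\dist(e+\eps h(t),\cE)<\eps\sigma$ for all $t$. Let $k:=\lceil1/\sigma\rceil$ and $t_j:=jT/k$. Choose $e_j\in\cE$ within $\eps\sigma$ of $e+\eps h(t_j)$, with $e_k=e_0$. Then
\begin{equation}
\label{steps}
 e_j=e+\eps h(t)+o(\eps)\quad(t_j\le t\le t_{j+1}),\qquad\sum_{j=0}^{k-1}|e_{j+1}-e_j|^2=O\big(\eps^2(k\sigma^2+k^{-1})\big)=o(\eps^2).
\end{equation}
The semigroup $\cS$ contains the product
\[
 \Gamma_{e_k,0}(0)\Gamma_{e_{k-1},0}(T/k)\cdots\Gamma_{e_0,0}(T/k)=J_{e_0}M_\eps J_{e_0}^\rT.
\]
Here, $M_\eps$ is the transition matrix over $[0,T]$ of the system
\begin{equation}
\label{mod}
 \dot X=FX+EQ,\qquad\dot r=-e_j^\rT C\dot X,\qquad Q:=re_j\qquad(t_j<t<t_{j+1}),
\end{equation}
in which $r$ is multiplied by $e_{j+1}^\rT e_j=1-\frac12|e_{j+1}-e_j|^2$ at time $t_{j+1}$.

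By (\ref{steps}), $M_\eps=M_0+O(\eps)$. Hence, $M_\eps$ has a real eigenvalue $\lambda=1+O(\eps)$ with an eigenvector $(X(0),1)=(X_e,1)+O(\eps)$. Along the corresponding solution, $X-X_e$, $r-1$, $Q-e$ and $\dot X$ are uniformly $O(\eps)$. Between the jumps, $r\dot r=-Q^\rT C\dot X$, while the jumps change $r^2$ by $o(\eps^2)$ in total. Since $X(T)=\lambda X(0)$,
\[
 \frac{\lambda^2-1}2=-(\lambda-1)e^\rT CX(0)-\int_0^T(Q-e)^\rT C\dot X\rd t+o(\eps^2).
\]
In view of $e^\rT CX_e=g_e(0)$, this means that
\begin{equation}
\label{energy}
 (\lambda-1)(1+g_e(0)+o(1))=-\int_0^T(Q-e)^\rT C\dot X\rd t+o(\eps^2).
\end{equation}
In particular, $\lambda-1=O(\eps^2)$.

To evaluate the integral, let $\Delta:=\eps^{-1}(X-X_e,r-1)-(\chi,\rho)$. By (\ref{harm})--(\ref{mod}), this bounded function satisfies $\dot\Delta=L_{e,0}\Delta+o(1)$ and has jumps of total size $o(1)$. Also, $\Delta(T)-\Delta(0)=O((\lambda-1)/\eps)=o(1)$. Therefore, $(M_0-I_{n+1})\Delta(0)=o(1)$, and so $\Delta(t)=\beta(X_e,1)+o(1)$ uniformly in $t$, with a bounded constant $\beta=\beta(\eps)$. It follows that
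\[
 \eps^{-1}(Q-e)=u+\beta e+o(1),\qquad\eps^{-1}\dot X=\dot\chi+o(1).
\]
Since $\dot\chi$ has zero mean, (\ref{harm}) and (\ref{energy}) yield
\[
 \lambda=1+\frac{\pi\Im(c^*G(i\omega)c)}{1+g_e(0)}\eps^2+o(\eps^2).
\]
Thus $\lambda>1$ for small $\eps$, and the powers of $J_{e_0}M_\eps J_{e_0}^\rT$ are unbounded.
\end{proof}

\section{\bf Folding of trajectory bundles}
\label{sec:fold}

Expansion would not lead to folding if all the available operations preserved an order. The following lemma excludes this.

\begin{lem}
\label{lem:cone}
For any nonzero $a,b\in\mR^{n+p}$, there is an $M\in\cS$ with $b^\rT Ma<0$. \hfill$\square$
\end{lem}
\begin{proof}
Suppose otherwise. The closed convex cone $\cK:=\{S:b^\rT MS\ge0\ \text{for all}\ M\in\cS\}$ is invariant under $\cS$ and contains $\cS a$. By Lemma~\ref{lem:span}, it is \emph{proper}, that is, it contains no line and has nonempty interior. For $e\in\cE$, we have $J_eJ_e^\rT=D_{e,1}\in\cS$. Hence, $J_e^\rT\cK$ coincides with the preimage of $\cK$ under $J_e$ and is a proper closed cone invariant under $\re^{tL_{e,\kappa}}$ for $t\ge0$. By the Perron--Frobenius theorem for such cones \cite{SV}, the largest real part $\mu(\kappa)$ of the eigenvalues of $L_{e,\kappa}$ is itself an eigenvalue, with an eigenvector in $J_e^\rT\cK$.

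By (\ref{char}), $\mu(\kappa)\ne0$ for $\kappa>0$. Also, $\mu(\kappa)<0$ for $\kappa>\sup_{s\ge0}|sg_e(s)|$. Continuity gives $\mu(\kappa)<0$ for all $\kappa>0$, and so $\mu(0)=0$. Therefore, exactly one of the vectors $\pm(X_e,e)$ belongs to $\cK$. The sign is locally constant on $\cE$ because $\cK$ is closed, and it is reversed when $e$ is replaced with $-e$. This is impossible, since $\cE$ contains a great circle in each of the cases (a)--(c).
\end{proof}

For the rest of this section, $G$ is not negative imaginary. By Theorem~\ref{th:res} and Lemma~\ref{lem:span}, and since $\cS$ contains $K_t$ and $D_{e,\theta}$, Lemma~\ref{lem:rank} of Appendix~B provides a matrix $ab^\rT\in\cS$ of rank one. Replacing $a$ with $KMa\ne0$ for a suitable $M\in\cS$, we may assume that $Ka=a$.

The set of numbers $b^\rT\cS a$ is closed under multiplication because $ab^\rT\in\cS$. It is unbounded, since $\cS$ is unbounded and both $\cS a$ and $\cS^\rT b$ span the space. With each nonzero element $b^\rT Ma$, it contains all numbers strictly between that element and zero, as is seen from $b^\rT MK_ta$. Together with Lemma~\ref{lem:cone}, this gives
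\begin{equation}
\label{scal}
 b^\rT\cS a\supset\mR\setminus\{0\}.
\end{equation}
After replacing $b$ with $M^\rT b$ for a suitable $M\in\cS$, we have a pair with
\begin{equation}
\label{ab}
 ab^\rT\in\cS,\qquad Ka=a,\qquad b^\rT a=1.
\end{equation}
This pair is fixed from now on. It satisfies (\ref{scal}) by the same argument.

\begin{lem}
\label{lem:fold}
There are $M,M'\in\cS$ and $e\in\cE$ such that $(b^\rT MKM'a)(b^\rT MD_{e,1}M'a)<0$. \hfill$\square$
\end{lem}
\begin{proof}
Suppose all these products are nonnegative. Let $\phi(t):=b^\rT K_ta$, which is analytic, with $\phi(0)=1$. We claim that
\begin{equation}
\label{sign}
 \phi(t_1+\cdots+t_k)\,b^\rT\Gamma_{e_k,\kappa_k}(t_k)\cdots\Gamma_{e_1,\kappa_1}(t_1)a\ge0.
\end{equation}
Split each factor into $l$ factors of equal duration. Let $f_j$ be the value of $b^\rT(\cdots)a$ when $K$ is inserted to the left of each of the $j$ rightmost factors, for $0\le j\le kl$. Since $D_{e,1}\Gamma_{e,\kappa}=\Gamma_{e,\kappa}$, our supposition gives $f_jf_{j+1}\ge0$. Each $f_j$ is analytic in $(t_1,\ldots,t_k)$ and equals $1$ at the origin by (\ref{ab}). Hence, all of them are nonzero on a dense set, and $f_0f_{kl}\ge0$ everywhere. As $l\to\infty$, we have $f_{kl}\to\phi(t_1+\cdots+t_k)$, which proves (\ref{sign}).

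If $\phi\ge0$ on $[0,\infty)$, then (\ref{sign}) and continuity give $b^\rT Ma\ge0$ on $\cS$, contrary to Lemma~\ref{lem:cone}. Thus $\phi$ changes sign at some $t_*>0$. By (\ref{sign}), $b^\rT Ma=0$ for every product $M$ of total duration $t_*$. Letting the damping of the outer two of three factors tend to infinity, we obtain
\[
 b^\rT K_t\Gamma_{e,0}(\tau)K_{t_*-t-\tau}a=0=\phi(t_*),\qquad t,\tau>0,\quad t+\tau<t_*.
\]
The upper left block of $\Gamma_{e,0}(\tau)$ is $\re^{\tau F}-\frac{\tau^2}2Eee^\rT CF+O(\tau^3)$. Let $a_1,b_1\in\mR^n$ be the upper parts of $a,b$, which are nonzero by (\ref{ab}). Dividing by $\tau^2$ and letting $\tau\to0$ gives
\[
 (b_1^\rT\re^{tF}Ee)(e^\rT CF\re^{(t_*-t)F}a_1)=0,\qquad0<t<t_*.
\]
For each $e\in\cE$, one of the two analytic factors vanishes identically. By (A2), this places $\cE$ in the union of two proper subspaces, contrary to Lemma~\ref{lem:geo}.
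\end{proof}

\begin{lem}
\label{lem:univ}
For every continuous $f:\mR\to\mR$, the map $S\mapsto f(b^\rT S)a$ belongs to $\cW$. \hfill$\square$
\end{lem}
\begin{proof}
Let $\cF$ be the set of functions with this property. By (\ref{ab}), it is closed under composition and locally uniform limits, and contains $t\mapsto b^\rT\Psi(ta)$ for each $\Psi\in\cW$. In particular, it contains all nonzero linear functions by (\ref{scal}).

With the notation of Lemma~\ref{lem:fold}, put $\mu_0:=b^\rT MKM'a$ and $\mu_1:=b^\rT M(D_{e,1}-K)M'a$, so that $k_0:=-\mu_1/\mu_0>1$. Let $\Psi$ apply $M'$, a map (\ref{sat}), $D_{e,\theta}$ and $M$, in this order. After rescaling the interval in (\ref{sat}), we obtain $b^\rT\Psi(ta)=\mu_0t+\theta\mu_1\sat_{[\alpha,\beta]}(t)$. Hence, $\cF$ contains
\begin{equation}
\label{zig}
 t\mapsto t-k\,\sat_{[\alpha,\beta]}(t),\qquad0\le k\le k_0,\quad\alpha\le\beta.
\end{equation}
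Lemma~\ref{lem:comp} of Appendix~C completes the proof.
\end{proof}

\section{\bf Multiple periodic regimes and chaos}
\label{sec:chaos}

It remains to make the drive periodic, enlarge its amplitude and generate it by an input.

\begin{thm}
\label{th:univ}
Under the hypotheses of Theorem~\ref{th:main}, suppose $G$ is not negative imaginary, and let $a,b$ be as in (\ref{ab}). For any continuous $f:\mR\to\mR$ and any $\rho,\eps,\mho_1>0$, there are $\delta,T>0$ and a $T$-periodic trigonometric polynomial $w$ with $\mho(w)>\mho_1$ such that, in the coordinates of Section~\ref{sec:steer},
\begin{equation}
\label{approx}
 |\delta^{-1}\cP(\delta S)-f(b^\rT S)a|\le\eps,\qquad|S|\le\rho.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
A word which approximates a map of Lemma~\ref{lem:univ} on a compact set can be given any displacement. Indeed, by Lemma~\ref{lem:geo}, some regular normals $\nu_1,\ldots,\nu_l$ positively span $\mR^p$. Append to the word the clips and shifts which produce $P_{\nu_1},\ldots,P_{\nu_l}$ in (\ref{Pnu}), using levels $c_j\ge c_0$ with $c_0$ large. These projections are nonexpanding and fix $a$, so the error does not grow. The displacement changes by $-\sum_jc_j\nu_j$, which can be any vector.

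Choose $h>0$ with $h(|a|+1)\le\eps/2$, and put $\eps_1:=\min(h,h/(4|b|))$. Let $g$ be a continuous nondecreasing function equal to $jh$ on $[jh-\frac h4,jh+\frac h4]$ for all integers $j$. Let $\cU_j$ be the closed $\eps_1$-neighbourhood of the segment $[jh,(j+1)h]a$. Any map within $\eps_1$ of $g(b^\rT S)a$ on $\cU_j$ takes $\cU_j$ into itself. Only the finitely many $j$ for which $[jh,(j+1)h]$ meets $\{f(b^\rT S):|S|\le\rho\}$ will be needed.

Fix a unit vector $d$. By Lemmas~\ref{lem:real} and~\ref{lem:univ}, for one small $\delta$ there are three drives with the following properties. The first has zero increment, and its rescaled transition map is within $\eps_1$ of $f(b^\rT S)a$ for $|S|\le\rho$. The other two have increments $\pm\delta d$, and their rescaled maps are within $\eps_1$ of $g(b^\rT S)a$ on the sets $\cU_j$. Concatenate the first drive, $k$ copies of the second and $k$ copies of the third, where $k\delta>\mho_1$. The resulting drive is closed, its range has diameter greater than $\mho_1$, and it satisfies (\ref{approx}) with $\eps/2$.

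By (A3), for all but countably many $T$, the matrices $H(2\pi ij/T)$ have rank $p$ for all integers $j\ne0$. We make the duration $T$ of the drive admissible in this sense by appending a short constant piece. We then approximate $\dot\eta$ in $L_1[0,T]$ by a trigonometric polynomial with zero mean. By continuity of solutions in time and by (\ref{lip}), these changes can be made so small that (\ref{approx}) and the amplitude bound hold. The zero-mean primitive of this polynomial is the periodic response $C\xi$ to a real trigonometric polynomial $w$, which is found harmonic by harmonic.
\end{proof}

We can now complete the proof of Theorem~\ref{th:main}. The entropy estimate below is the usual covering argument for perturbations of interval maps; compare \cite{MZ}.

\begin{proof}
Theorem~\ref{th:suff} shows that (i) implies (ii)--(iv), and (ii) implies (iii) by (\ref{M0}). It therefore suffices to prove the last assertion. Let $f$ be continuous, with $|f|\le2N+1$, such that for $j=1,\ldots,N$,
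\[
 f=-j\ \text{on}\ [-j-\tfrac14,-j+\tfrac14],\qquad f(2j-1)=0,\qquad f(2j)=2N+1.
\]
Apply Theorem~\ref{th:univ} with $\rho:=(2N+1)|a|+1$ and $\eps:=\min(1,1/(4|b|))$. The map $\Psi(S):=\delta^{-1}\cP(\delta S)$ takes the ball $\{|S|\le\rho\}$ into itself, and $|b^\rT\Psi(S)-f(b^\rT S)|\le\frac14$ there. The $N$ disjoint convex compacts cut from the ball by $|b^\rT S+j|\le\frac14$ are mapped into themselves. Each contains a fixed point.

Now consider a path in the ball along which $b^\rT S$ covers $[1,2N]$, such as the segment $[1,2N]a$. For each $j$, it has a subpath which lies in the slab $2j-1\le b^\rT S\le2j$ and joins its faces. Along the image of this subpath, $b^\rT S$ again covers $[1,2N]$. By induction, each of the $N^k$ itineraries of length $k$ through these slabs is followed by an orbit. The slabs are at positive distances from each other, so the entropy is at least $\ln N$.
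\end{proof}

\section{\bf Counterexamples in low dimensions}
\label{sec:low}

The proof of Theorem~\ref{th:res} needs room for a direction $e$ orthogonal to the oscillation of $Z$. We now show that the criterion can fail when there is no such room. By the \emph{lens} in $\mR^p$ we mean the intersection of the two unit balls centred at $(0,\ldots,0,\pm\cos\alpha)$, where $\alpha:=\frac1{10}$. It is strongly convex.

\begin{thm}
\label{th:low}
In each of the following cases, there is a plant satisfying (A1)--(A3) for which (ii)--(iv) hold, although $G$ is not negative imaginary:
\begin{enumerate}
\item $p=1$, and $\Theta$ is any interval;
\item $p=2$, and $\Theta$ is any strongly convex body;
\item $p=2$, and $\Theta$ is the lens, with $G$ required to be symmetric;
\item $p=3$, and $\Theta$ is the lens.\hfill$\square$
\end{enumerate}
\end{thm}
\begin{proof}
In these four cases, let $c_*$ be $1$, $\frac1{\sqrt5}(2,i)$, $(1,0)$ and $\frac1{\sqrt5}(2,i,0)$, respectively. Put $\Lambda:=(1-\sigma)I_p-c_*c_*^*$. For small $\sigma>0$, every unit vector $c\in\mC^p$ with $c^*\Lambda c\le0$ is close to a complex multiple of $c_*$. We can therefore fix $\sigma$ so that every nonzero $c$ with $c^*\Lambda c\le0$ has the following property:
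\begin{itemize}
\item[($*$)] $c^\rT c\ne0$. Moreover, in cases 1 and 2, no real unit vector $e$ satisfies $e^\rT c=0$. In cases 3 and 4, the last coordinate of any such $e$ exceeds $0.9$ in modulus.
\end{itemize}
Define real matrices $C_1,C_2$ by $iC_1-C_2=-i(1+i)^3\Lambda$, and let
\[
 G(s):=\frac{(1+s+2s^2)I_p+\eps(sC_1+s^2C_2)}{(s+1)^3},\qquad\eps>0.
\]
Then $G(i)=\frac12I_p-i\eps\Lambda$, so (\ref{NI}) fails at $\omega=1$. In case 3, $G$ is symmetric. Take the controllable companion realisation $(F,E,C)$, with $A:=F-EC$ and $B:=E$. The numerator is nonsingular at $s=-1$ for small $\eps$, and $G(0)=I_p$, so (A1)--(A3) hold. The deviations (\ref{dev}) have the form $X=(\zeta,\dot\zeta,\ddot\zeta)$, with
\[
 Q=\dddot\zeta+3\ddot\zeta+3\dot\zeta+\zeta,\qquad Y=Y_0+\eps Y_1,\qquad Y_0:=\zeta+\dot\zeta+2\ddot\zeta,\qquad Y_1:=C_1\dot\zeta+C_2\ddot\zeta.
\]
For small $\eps$, the quadratic form
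\[
 V:=|Q|^2+|Y_0|^2+3|\dot\zeta|^2+2\dot\zeta^\rT\ddot\zeta+3|\ddot\zeta|^2+2\eps\zeta^\rT Y_1
\]
is positive definite in $S$. Direct differentiation gives
\begin{equation}
\label{Vdot}
 \dot V=2Q^\rT\dot Z-4|\dddot\zeta+\dot\zeta|^2-2\eps\beta,\qquad\beta:=(Q-\zeta)^\rT\dot Y_1-\dot\zeta^\rT Y_1,
\end{equation}
where $\beta$ is a quadratic form in $\dot X$ that does not depend on $\eps$. We claim that there is a constant $k$ such that, for all small $\eps$ and all pairs of trajectories with a common input,
\begin{equation}
\label{claim}
 -\int_0^{2\pi}\beta\,\rd t\le k\cD,\qquad\cD:=\int_0^{2\pi}\big(2|Q^\rT\dot Z|+4|\dddot\zeta+\dot\zeta|^2\big)\rd t.
\end{equation}

If not, there is a sequence of deviations with $\eps\to0$, normalised by $\int_0^{2\pi}|\dot X|^2\rd t=1$, for which $\cD\to0$ and $\int_0^{2\pi}\beta\,\rd t<0$. Along a subsequence, $\dot\zeta$ and $\ddot\zeta$ converge uniformly. Since $\dddot\zeta+\dot\zeta\to0$ in $L_2$, the function $\dot X$ converges in $L_2$ to a nonzero harmonic of unit frequency. Thus, for some fixed $u=\Re(c\re^{it})$ with $c\ne0$ and some constant vectors $\bar Q$, which vary along the sequence,
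\[
 \tilde Q:=Q-\bar Q\to u,\qquad\dot Y\to\tfrac12\dot u\qquad\text{in}\ L_2.
\]
The integral of $\beta$ tends to $\pi c^*\Lambda c$, so $c$ has the property ($*$). In the sense of distributions, $\dot Z\to\frac32\dot u$ and
\[
 \bar Q^\rT\dot Z=Q^\rT\dot Z-\frac12\frac{\rd}{\rd t}|\tilde Q|^2-\tilde Q^\rT\dot Y\to-\frac32u^\rT\dot u.
\]
If $\bar Q$ has a finite limit point $\bar Q_\infty$, then $(\bar Q_\infty+u)^\rT\dot u=0$. The second harmonic of this identity gives $c^\rT c=0$, contrary to ($*$). Hence, $|\bar Q|\to\infty$ and, along a subsequence, $\bar Q/|\bar Q|\to e$ with $e^\rT c=0$. This contradicts ($*$) in cases 1 and 2.

For the lens, let $Q_p$ be the last coordinate of $Q$. A chord with an endpoint on the rim satisfies $|Q_p|\le|Q|\tan\alpha$. At every other boundary point, the normal makes an angle of at most $\alpha$ with the last axis. The terms $Q^\rT\dot z_1$ and $-Q^\rT\dot z_2$ are both nonpositive, and so
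\[
 |Q^\rT\dot Z|\ge(\tfrac12\cos\alpha-\sin\alpha)|Q||\dot Z|\ge\tfrac14|Q||\dot Z|\qquad\text{whenever}\quad|Q_p|\ge\tfrac12|Q|.
\]
By ($*$), this gives $|Q^\rT\dot Z|\ge\frac15|\bar Q||\dot Z|$ as long as $|\tilde Q|\le\frac15|\bar Q|$. During such times, the variation of $Z$ is $o(1)$, and that of $Q=Z-Y$ is $O(1)$. Since $\tilde Q=O(1)$ at some time, $Q$ never leaves this region on $[0,2\pi]$. Therefore, $\dot Z\to0$ in $L_1$, contrary to $\dot Z\to\frac32\dot u$. This proves (\ref{claim}).

For small $\eps$, the relations (\ref{Vdot}) and (\ref{claim}) give $V(2\pi)+\frac12\cD\le V(0)$. Summing over consecutive intervals of length $2\pi$ and using (\ref{lip}) within them yields (\ref{bound}) with
\[
 UX+WQ:=\dddot\zeta+\dot\zeta=Q-(\zeta+2\dot\zeta+3\ddot\zeta).
\]
The pair $(F,U)$ is observable because $1+2s+3s^2\ne0$ at $s=-1$. Lemma~\ref{lem:conv} now applies.
\end{proof}

\section{\bf Conclusion}
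\label{sec:conc}

For minimal plants with a stable and right invertible backlash-free loop, the negative imaginary property has been shown to decide whether a strongly convex backlash of dimension at least four preserves convergence for all large periodic inputs. When it fails, periodic forcing can produce arbitrarily many regimes and chaos. We have also determined how smoothness and symmetry extend the criterion to dimensions three and two.

The destabilising inputs are designed for the plant, their periods are not prescribed, and the resulting chaotic sets may be small. Thus the result does not conflict with convergence estimates for particular inputs, such as those of \cite{VP}. Exact criteria under bounds on the period or bandwidth, and in the cases of Theorem~\ref{th:low}, are not obtained here.

\begin{thebibliography}{99}
\bibitem{An} B.~D.~O.~Anderson, A system theory criterion for positive real matrices, \emph{SIAM J. Control}, vol.~5, 1967.
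\bibitem{Ar} E.~M.~Arkin et al., When can you fold a map?, \emph{Comput. Geom.}, vol.~29, 2004.
\bibitem{BY} N.~E.~Barabanov and V.~A.~Yakubovich, Absolute stability of control systems having one hysteresis-like nonlinearity, \emph{Avtomat. i Telemekh.}, no.~12, 1979, pp.~5--12.
\bibitem{Br} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{BP} M.~Brokate and A.~V.~Pokrovskii, Asymptotically stable oscillations in systems with hysteresis nonlinearities, \emph{J. Differential Equations}, vol.~150, 1998.
\bibitem{HDC} W.~P.~Heath, S.~Das and J.~Carrasco, Multipliers for forced Lurye systems with slope-restricted nonlinearities, arXiv:2512.24453.
\bibitem{KS} S.~Z.~Khong and A.~van der Schaft, The converse of the passivity and small-gain theorems for input-output maps, arXiv:1707.00148.
\bibitem{KZL} S.~Z.~Khong, D.~Zhao and A.~Lanzon, Converse negative imaginary theorems, arXiv:2306.02016.
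\bibitem{KP} M.~A.~Krasnosel'skii and A.~V.~Pokrovskii, \emph{Systems with Hysteresis}, Springer, 1989.
\bibitem{Kr} P.~Krej\v c\'\i, \emph{Hysteresis, Convexity and Dissipation in Hyperbolic Equations}, Gakk\=otosho, 1996.
\bibitem{LP} A.~Lanzon and I.~R.~Petersen, Stability robustness of a feedback interconnection of systems with negative imaginary frequency response, \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.
\bibitem{LW} R.~I.~Leine and N.~van de Wouw, Uniform convergence of monotone measure differential inclusions: with application to the control of mechanical systems with unilateral constraints, \emph{Int. J. Bifurcation Chaos}, vol.~18, 2008.
\bibitem{MZ} M.~Misiurewicz and P.~Zgliczy\'nski, Topological entropy for multidimensional perturbations of one-dimensional maps, \emph{Int. J. Bifurcation Chaos}, vol.~11, 2001.
\bibitem{Mo} J.~J.~Moreau, Evolution problem associated with a moving convex set in a Hilbert space, \emph{J. Differential Equations}, vol.~26, 1977.
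\bibitem{OJ} R.~Ouyang and B.~Jayawardhana, Stability analysis and controller design for a linear system with Duhem hysteresis nonlinearity, arXiv:1206.3065.
\bibitem{PHH} T.~Par\'e, A.~Hassibi and J.~How, A KYP lemma and invariance principle for systems with multiple hysteresis nonlinearities, \emph{Int. J. Control}, vol.~74, 2001.
\bibitem{RR} H.~Radjavi and P.~Rosenthal, \emph{Simultaneous Triangularization}, Springer, 2000.
\bibitem{SV} H.~Schneider and M.~Vidyasagar, Cross-positive matrices, \emph{SIAM J. Numer. Anal.}, vol.~7, 1970.
\bibitem{Sc} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{VP} I.~G.~Vladimirov and I.~R.~Petersen, Convergence to periodic regimes in nonlinear feedback systems with a strongly convex backlash, arXiv:1912.09534.
\bibitem{Ya} V.~A.~Yakubovich, The method of matrix inequalities in the theory of stability of non-linear controlled systems. III. Absolute stability of systems with hysteresis non-linearities, \emph{Avtomat. i Telemekh.}, vol.~26, no.~5, 1965, pp.~753--763.
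\end{thebibliography}

\appendix
\section*{\bf A. Regular normals of a strongly convex set}

\begin{lem}
\label{lem:geo}
Let $p\ge2$, and let $\Theta$ be strongly convex, with $0$ in its interior. Then, in the notation of Section~\ref{sec:steer}:
\begin{enumerate}
\item finitely many regular normals positively span $\mR^p$;
\item $\cN$ has positive measure on the unit sphere;
\item for each $e\in\cE$, $\dist(e+h,\cE)=o(|h|)$ as $h\to0$ with $h^\rT e=0$;
\item no nonempty relatively open subset of $\cE$ is covered by finitely many proper subspaces.\hfill$\square$
\end{enumerate}
\end{lem}
\begin{proof}
Regular points are dense in $\partial\Theta$ \cite[Section~2.2]{Sc}. If $\Theta$ contains the ball of radius $r$ about $0$, then $\nu^\rT u\le-r$ for each unit inward normal $\nu$ at $u$. Hence, every nonzero vector has a negative inner product with some regular normal. By compactness of the sphere, finitely many normals suffice, and the separation theorem gives the first assertion.

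Each unit vector $\nu$ is an inward normal at exactly one point $u(\nu)$, and (\ref{sc}) gives $|u(\nu)-u(\nu')|\le R|\nu-\nu'|$. The compact set $u(\cN)$ contains all regular points, so it equals $\partial\Theta$. A Lipschitz image of a null set cannot have positive $(p-1)$-dimensional measure, which proves the second assertion.

Let $e$ be orthogonal to $\nu\in\cN_0$. By the Lebesgue theorem, $\cN_0$ has density one at $\nu$. There is a unit vector orthogonal to $e+h$ within $O(|h|)$ of $\nu$, and hence there is a $\nu'\in\cN_0$ within $o(|h|)$ of that vector. Thus $(e+h)^\rT\nu'=o(|h|)$. Since $|e+h|=1+O(|h|^2)$, the normalised projection of $e+h$ onto $(\nu')^\perp$ is a point of $\cE$ within $o(|h|)$ of $e+h$.

Finally, given $e\in\cE$ and finitely many proper subspaces, choose $h\perp e$ outside those which contain $e$. For small $\eps>0$, the distance from $e+\eps h$ to each subspace is at least a positive multiple of $\eps$. The fourth assertion now follows from the third.
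\end{proof}

\section*{\bf B. Rank-one elements in a class of matrix semigroups}

The first part of the following proof uses the standard minimal rank argument for irreducible semigroups; see \cite{RR}.

\begin{lem}
\label{lem:rank}
Let $\cS$ be a closed semigroup of real square matrices which spans the full matrix algebra. Suppose it contains nonzero matrices of arbitrarily large and arbitrarily small norms, and a segment $\{K+\theta uu^\rT:0\le\theta\le1\}$ with $u\ne0$. Then $\cS$ contains a matrix of rank one. \hfill$\square$
\end{lem}
\begin{proof}
Let $\cT$ be the closure of $\mR_+\cS$, and let $r$ be the smallest rank of a nonzero element of $\cT$. Write such an element as $UV^\rT$, where $U,V$ have $r$ independent columns. The closure $\cH$ of $V^\rT\cT U$ is a semigroup and a cone. For $M\in\cH$, the matrix $UMV^\rT$ belongs to $\cT$, so $M$ is either zero or invertible. By compactness, $\|M\|^r/|\det M|$ is bounded on $\cH\setminus\{0\}$. Thus $\{M\in\cH:|\det M|=1\}$ is a compact semigroup of invertible matrices, and hence a compact group. Consequently, there is a $\Sigma\succ0$ such that $M^\rT\Sigma M\in\mR\Sigma$ for all $M\in\cH$.

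Choose $M',M''\in\cS$ with $V^\rT M'u\ne0$ and $u^\rT M''U\ne0$, and apply this to $M=V^\rT M'(K+\theta uu^\rT)M''U$. The coefficient of $\theta^2$ in $M^\rT\Sigma M$ has rank one and is a multiple of $\Sigma$. Therefore, $r=1$, and there are $U_k\in\cS$ such that $U_k/\|U_k\|$ converges to a matrix of rank one.

It remains to remove the normalisation. Let $M_1,\ldots,M_l\in\cS$ be a basis of the matrix algebra. By compactness, there are $c_1,c_2>0$ such that, for any square matrices $V,V'$, some $j$ satisfies
\[
 c_1\|V\|\|V'\|\le\|VM_jV'\|\le c_2\|V\|\|V'\|.
\]
Apply this repeatedly with a fixed $V\in\cS$ of norm greater than $2/c_1$, or with a fixed nonzero $V\in\cS$ of norm less than $1/(2c_2)$. It follows that, for some $c_3>1$, the norms of elements of $\cS$ meet every interval $[t,c_3t]$ with $t>0$. Choose $V_k\in\cS$ with $1\le\|V_k\|\|U_k\|\le c_3$, and $j_k$ with $\|V_kM_{j_k}U_k\|\ge c_1$. A subsequence of
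\[
 V_kM_{j_k}U_k=(\|U_k\|V_k)M_{j_k}(U_k/\|U_k\|)
\]
converges to a matrix of rank one in $\cS$.
\end{proof}

\section*{\bf C. Compositions of piecewise linear functions}

The induction below is similar to the crimp reduction in one-dimensional map folding \cite{Ar}.

\begin{lem}
\label{lem:comp}
Let $\cF\subset C(\mR,\mR)$ be closed under composition and locally uniform limits. If it contains the nonzero linear functions and the functions (\ref{zig}) for some $k_0>1$, then $\cF=C(\mR,\mR)$. \hfill$\square$
\end{lem}
\begin{proof}
Call a function on a compact interval \emph{available} if it is the restriction of an element of $\cF$. The case $\alpha=\beta$ of (\ref{zig}) gives all translations. Every strictly increasing piecewise linear function is available: multiply by its largest slope, reduce the slope on each piece in turn using (\ref{zig}) with $k<1$, and translate.

By a \emph{lap} we mean a maximal interval of strict monotonicity. Every piecewise linear $h$ with three laps, which increase, decrease and increase, is available. Indeed, let $h_0(t):=t-k_0\sat_{[0,1]}(t)$, and choose an increasing affine $h_2$ so that $h_2\circ h_0$ has the same two turning values as $h$. Inverting $h_2\circ h_0$ lap by lap gives $h=h_2\circ h_0\circ h_1$, with $h_1$ strictly increasing and piecewise linear.

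Now let $f$ be piecewise linear, without constant pieces, with its minimum at the left endpoint and its maximum at the right endpoint. We show by induction on the number of laps that $f$ is available. If $f$ is not monotone, take an interior lap $[\alpha,\beta]$ with the smallest variation. The adjacent laps have at least the same variation, by minimality or by the endpoint condition. Hence, they contain points $\alpha'<\alpha$ and $\beta'>\beta$ with $f(\alpha')=f(\beta)$ and $f(\beta')=f(\alpha)$. Put
\[
 h(t):=\begin{cases}t,&t\le\alpha,\\(f|_{[\alpha',\alpha]})^{-1}(f(t)),&\alpha\le t\le\beta',\\t-\beta'+\alpha,&t\ge\beta',\end{cases}
 \qquad
 g(t):=\begin{cases}f(t),&t\le\alpha,\\f(t+\beta'-\alpha),&t\ge\alpha.\end{cases}
\]
Then $f=g\circ h$, where $h$ has three laps as above, and $g$ satisfies the same conditions as $f$ with fewer laps. This completes the induction.

Any continuous function can be approximated on a compact interval by a piecewise linear function without constant pieces. The latter extends to a larger interval so as to satisfy the endpoint condition. The closedness of $\cF$ finishes the proof.
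\end{proof}

\end{document}
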